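# A Short Convergence Proof for Stochastic Event-Triggered Nash Equilibrium Seeking, with Reduced Thresholds on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Huo, Tsang, Yan, Johansson and Shi on exponential convergence of a stochastic event-triggered algorithm to the Nash equilibrium (NE) of a strongly monotone game with Lipschitz gradients. For connected undirected graphs, a short Lyapunov argument proves the theorem as stated, with a larger set of step sizes. For strongly connected directed graphs, the same argument keeps the stated step sizes but needs smaller triggering thresholds. A quarter of the stated bound suffices for a particular diagonal Lyapunov matrix. For an arbitrary Lyapunov matrix, we cover every threshold that the original estimate supports once an omitted gain is restored. We do not prove the full stated range for general directed graphs. An example shows that this range cannot be derived from the triggering inequality alone, which is all that either convergence proof uses about the trigger.

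## 1 Introduction

In distributed NE seeking, each player's cost depends on all actions, while messages pass only between neighbors. Ye and Hu [2] supplied the missing information by leader-following consensus, and Gadjov and Pavel [3] gave a passivity-based design. Liang et al. [4] obtained exponential convergence for constrained aggregative games by a small-gain argument.

To save communication, Huo et al. [1] combined projected gradient play with a stochastic event trigger. Related triggers have since appeared in discrete-time algorithms [5, 6]. The only convergence argument we know for the algorithm of [1] is the original one, which follows [4]. It estimates the action error by nonexpansiveness, bounds the action velocity separately, and then computes an eigenvalue of the coupled estimates. It also omits a factor of the consensus gain, and restoring that factor invalidates it on part of the stated threshold range (Remark 2).

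Our proof keeps the action velocity as a variable. The projection contributes a negative multiple of its square, which absorbs the coupling with the estimates. Applying strong monotonicity at the projected point is a known device for forward–backward flows; see Boţ and Csetnek [7]. Degree-based thresholds and left-eigenvector weights come from event-triggered consensus; see Nowzari and Cortés [8] and Yi, Lu and Chen [9].

For strongly monotone games with Lipschitz gradients, our contributions are as follows.

1. We reduce exponential convergence to one inequality for the event errors. No lower bound on the consensus gain is needed, provided the gradient step is below an explicit bound.
2. We verify this inequality in three independent cases. They give the theorem of [1] in full on undirected graphs, and with reduced thresholds on strongly connected directed graphs.
3. We show that, on directed graphs, some reduction is unavoidable for proofs that use the trigger only through the triggering inequality.

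Section 2 collects standard facts, and Section 3 states the problem. Section 4 contains the proof, Section 5 gives the example, and Section 6 concludes. All comments on [1] refer to its arXiv version.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, and $\otimes$ is the Kronecker product. A vector $u\in\mathbb R^{N^2}$ has blocks $u_i\in\mathbb R^N$ with entries $u_{ij}$.

## 2 Preliminaries

### 2.1 Game theory

There are $N\ge2$ players. Player $i$ has a nonempty closed convex action set $\mathcal X_i\subseteq\mathbb R$ and a convex differentiable cost $f_i:\mathbb R^N\to\mathbb R$. A profile in $\mathcal X=\prod_i\mathcal X_i$ is an NE if no player can lower its cost by changing only its own action. Let $F=(\partial_1f_1,\dots,\partial_Nf_N)^T$. Then $x^*\in\mathcal X$ is an NE if and only if
$$F(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in\mathcal X.\tag{1}$$
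If $F$ is continuous and strongly monotone, exactly one such point exists [10].

### 2.2 Graph theory

The communication graph is strongly connected and has no self-loops. The weight $a_{ik}\ge0$ is positive when $i$ receives from $k$. The graph is undirected if $a_{ik}=a_{ki}$ for all $i,k$. Put $d_i=\sum_ka_{ik}$, $L=\operatorname{diag}(d_i)-[a_{ik}]$, and
$$M=L\otimes I_N+\operatorname{diag}(a_{11},a_{12},\dots,a_{NN}).$$
We call $P\succ0$ *admissible* if $Q=M^TP+PM\succ0$, and write $\lambda$ for the least eigenvalue of $Q$. Note that $\lambda\le2\|PM\|$.

By the Perron–Frobenius theorem, $\pi^TL=0$ for some positive vector $\pi$. Hence the weights $m_{ik}=\pi_ia_{ik}$ satisfy
$$\sum_km_{ik}=\sum_km_{ki}=\pi_id_i.\tag{2}$$
For $P_\pi=\operatorname{diag}(\pi)\otimes I_N$, expanding and using (2) gives
$$u^TQu=S(u)+2T(u),\qquad S(u)=\sum_{i,k}m_{ik}\|u_i-u_k\|^2,\quad T(u)=\sum_{i,j}m_{ij}u_{ij}^2.\tag{3}$$
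If (3) vanishes, all blocks $u_i$ coincide. They are then zero, because every $j$ has some $m_{ij}>0$. Thus $P_\pi$ is admissible. For an undirected graph we may take $P_\pi=I$.

### 2.3 Projection operator

The Euclidean projection $\mathbb P_{\mathcal X}$ satisfies [10]
$$(p-\mathbb P_{\mathcal X}(p))^T(x-\mathbb P_{\mathcal X}(p))\le0\qquad\text{for all }p\in\mathbb R^N,\ x\in\mathcal X.\tag{4}$$

## 3 Problem Formulation

**Assumption 1.** Each $\partial_if_i$ is $l_i$-Lipschitz on $\mathbb R^N$. We write $\bar l=\max_il_i$.

**Assumption 2.** For some $\mu>0$, $(x-x')^T(F(x)-F(x'))\ge\mu\|x-x'\|^2$ for all $x,x'\in\mathbb R^N$.

Varying a single coordinate shows that $\mu\le\bar l$.

Player $i$ keeps an action $x_i$ and an estimate $y_i\in\mathbb R^N$ of the whole profile. Their most recently broadcast values are $\hat x_i$ and $\hat y_i$. With $G(y)=(\partial_if_i(y_i))_{i=1}^N$, the algorithm analyzed in [1, Eqs. (8)–(9)] is
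$$\dot x=\mathbb P_{\mathcal X}(x-\alpha G(y))-x,\qquad \dot y=-\beta M(\hat y-\mathbf 1\otimes\hat x).\tag{5}$$

The trigger, recalled below, has thresholds $\sigma_i>0$. Let $\sigma=\max_i\sigma_i$. For an admissible $P$, set
$$C_1=\bar l\sqrt N,\quad C_2=\bar l,\quad C_3=\sqrt N\|P\|,\quad C_4=2\sqrt{2(N-1)}\,\|PM\|.$$
The main theorem of [1] asserts exponential convergence when
$$\beta>\frac{4C_2C_3+\mu C_4}{\mu\lambda},\qquad 0<\alpha<\frac{2\mu(\beta\lambda-C_4)-8C_2C_3}{8C_1C_2C_3+4\mu C_2C_3+C_1^2(\beta\lambda-C_4)},\tag{6}$$
and
$$\sigma\le\frac{N-1}{2N\|L\|^2}.\tag{7}$$

## 4 Main Results

### 4.1 Stochastic Event-Triggering Law

Let $e_x=\hat x-x$, $e_y=\hat y-y$, and
$$\rho_i=e_{x_i}^2+\|e_{y_i}\|^2-\sigma_i\Big\|\sum_ka_{ik}(\hat y_i-\hat y_k)\Big\|^2.$$
Player $i$ broadcasts at time $0$ and whenever $\xi_i>\kappa\exp(-c_i\rho_i/\delta_i)$. Here $\kappa>1$, $c_i>0$, and $\delta_i(t)=\delta_i(0)e^{-\eta t}$ with $\delta_i(0),\eta>0$. The random process $\xi_i$ takes values in $(a,1)$ for a constant $a>0$. No other property of $\xi_i$ is needed.

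A broadcast resets the player's errors to zero. Therefore every sample path obeys the *triggering inequality*
$$e_{x_i}^2+\|e_{y_i}\|^2\le\sigma_i\Big\|\sum_ka_{ik}(\hat y_i-\hat y_k)\Big\|^2+\frac{\delta_i(0)\ln(\kappa/a)}{c_i}e^{-\eta t}.\tag{8}$$
Below, $R$ stands for $Ce^{-\eta t}$, where the nonrandom constant $C\ge0$ may change from line to line.

### 4.2 Convergence Analysis

Define
$$\varepsilon=y-\mathbf 1\otimes x,\qquad z=\hat y-\mathbf 1\otimes\hat x,\qquad w=z-\varepsilon=e_y-\mathbf 1\otimes e_x,$$
and the normalized step sizes
$$\theta=\frac{\alpha N\bar l^2}{2\mu},\qquad b=\frac{\beta\lambda}{16\|P\|}.$$

**Theorem 1.** *Let the graph be strongly connected, and let Assumptions 1 and 2 hold. Suppose that one of the following is true:*

- *(i) the graph is undirected, $P=I$, and $\sigma\le 1/(2\|L\|^2)$;*
- *(ii) $P$ is any admissible matrix, and $\sigma\le\lambda^2/(16N\|L\|^2\|PM\|^2)$;*
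- *(iii) $P=P_\pi$, and $\sigma_i\le1/(8d_i^2)$ for every $i$.*

*If $\alpha,\beta>0$ satisfy*
$$\theta<\theta^*:=\frac{b^2}{1+b^2},\tag{9}$$
*then $x$ and all $y_i$ converge to $x^*$ exponentially on every sample path, at a nonrandom rate.*

*Moreover, (6) implies (9). In case (i), this is true whichever admissible matrix is used in (6).*

**Proof.** Step 3 shows that each of (i)–(iii) yields
$$2\varepsilon^TPMz\ge\frac\lambda8\|\varepsilon\|^2-R.\tag{10}$$
We work on the maximal interval of existence, which Section 4.3 shows to be $[0,\infty)$.

*Step 1: convergence.* Put $v=\dot x$, $u=x+v-x^*$, and $q=\|\varepsilon\|/\sqrt N$. Take
$$V=\frac12\|x-x^*\|^2+\frac b{1+b^2}W,\qquad W=\frac{\varepsilon^TP\varepsilon}{N\|P\|}.$$
Since $x+v=\mathbb P_{\mathcal X}(x-\alpha G(y))$, we have:

- $u^T(v+\alpha G(y))\le0$, by (4);
- $u^TF(x+v)\ge\mu\|u\|^2$, by (1) and Assumption 2;
- $\|G(y)-F(x+v)\|\le\bar l\,\|\varepsilon-\mathbf 1\otimes v\|\le\bar l\sqrt N(q+\|v\|)$, by Assumption 1.

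Fix $\theta'\in(\theta,\theta^*)$. These facts and Young's inequality give
$$u^Tv\le-\alpha\mu\|u\|^2+\alpha\bar l\sqrt N(q+\|v\|)\|u\|\le-\alpha\mu\Big(1-\frac\theta{\theta'}\Big)\|u\|^2+\theta'(q^2+\|v\|^2).$$
From $\dot\varepsilon=-\beta Mz-\mathbf 1\otimes v$ and (10),
$$\dot W\le-2bq^2+2q\|v\|+R\le-bq^2+\frac{\|v\|^2}b+R.$$
The derivative of $\frac12\|x-x^*\|^2$ is $u^Tv-\|v\|^2$. Adding, we obtain
$$\dot V\le-\alpha\mu\Big(1-\frac\theta{\theta'}\Big)\|u\|^2-(\theta^*-\theta')(q^2+\|v\|^2)+R.$$
Because $V\le\|u\|^2+\|v\|^2+q^2$, it follows that $\dot V\le-k_vV+R$ for some $k_v\in(0,\eta)$. Hence
$$V(t)\le(V(0)+C)e^{-k_vt},\tag{11}$$
so $x-x^*$ and $\varepsilon$ decay exponentially.

*Step 2: the step sizes (6).* Under (6), $\beta\lambda-C_4>0$. Clearing the denominator gives
$$2\mu(1-\theta)(\beta\lambda-C_4)>8C_2C_3(1+\alpha C_1).$$
Thus $\theta<1$. Dropping $C_4\ge0$ and dividing by $8\mu\|P\|$ yields
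$$4(1-\theta)b>\frac{\sqrt N\,\bar l}\mu+2\theta\ge\sqrt2+2\theta\ge\tfrac43(1-\theta)+3\theta\ge4\sqrt{\theta(1-\theta)}.$$
So $b^2>\theta/(1-\theta)$, which is (9).

If the graph is undirected, $M$ is symmetric. Testing $Q$ on a unit eigenvector for $\lambda_{\min}(M)$ gives $\lambda/\|P\|\le2\lambda_{\min}(M)$, with equality for $P=I$. Thus $P=I$ maximizes $b$, which proves the last assertion.

*Step 3: proof of (10).* The three cases are independent. In (ii) and (iii) we use
$$\|p+p'\|^2\le\tfrac32\|p\|^2+3\|p'\|^2.\tag{12}$$

*Case (i).* We have $\sum_ia_{ij}=d_j\le\|L\|$. Testing $L$ on the difference of two coordinate vectors gives $4a_{ij}\le d_i+d_j+2a_{ij}\le2\|L\|$ for $i\ne j$. Therefore
$$w^TMw=e_y^T(L\otimes I_N)e_y+\sum_{i,j}a_{ij}(e_{y_{ij}}-e_{x_j})^2\le2\|L\|(\|e_x\|^2+\|e_y\|^2).$$
By (8) and $L^2\preceq\|L\|L$, the right side is at most
$$2\sigma\|L\|^2z^T(L\otimes I_N)z+R\le z^TMz+R.$$
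Polarization now gives
$$2\varepsilon^TMz=\varepsilon^TM\varepsilon+z^TMz-w^TMw\ge\frac\lambda2\|\varepsilon\|^2-R.$$

*Case (ii).* Put $s=\sigma\|L\|^2$, so that $s\le1/(4N)\le1/8$. Since $(L\otimes I_N)\hat y=(L\otimes I_N)(\varepsilon+e_y)$, summing (8) and applying (12) gives
$$\|e_x\|^2+\tfrac58\|e_y\|^2\le\tfrac32s\|\varepsilon\|^2+R.$$
By Cauchy–Schwarz and $N\ge2$,
$$\|w\|^2\le\big(N+\tfrac85\big)\big(\|e_x\|^2+\tfrac58\|e_y\|^2\big)\le3Ns\|\varepsilon\|^2+R.$$
Consequently,
$$2\varepsilon^TPMz=\varepsilon^TQ\varepsilon+2\varepsilon^TPMw\ge\frac\lambda2\|\varepsilon\|^2-\frac2\lambda\|PM\|^2\|w\|^2\ge\Big(\frac\lambda2-\frac{3\lambda}8\Big)\|\varepsilon\|^2-R.$$

*Case (iii).* Put
$$E=\sum_i\pi_id_i(e_{x_i}^2+\|e_{y_i}\|^2),\qquad U=\sum_{i,k}m_{ik}\|y_i-\hat y_k\|^2.$$
Both $S(z)$ and $S(\varepsilon)$ are at most $\frac32U+3E$. This follows from (2), (12), and
$$z_i-z_k=(y_i-\hat y_k)+e_{y_i},\qquad\varepsilon_i-\varepsilon_k=(y_i-\hat y_k)+e_{y_k}.$$
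Multiply (8) by $\pi_id_i$ and sum, using $\|\sum_ka_{ik}(z_i-z_k)\|^2\le d_i\sum_ka_{ik}\|z_i-z_k\|^2$. This gives $E\le S(z)/8+R$, and hence $E\le\frac3{10}U+R$. Also $T(w)\le2E$, by (2) and $a_{ij}\le d_i$.

Next observe that
$$2\varepsilon_i^T(z_i-z_k)=\|y_i-\hat y_k\|^2-\|e_{y_i}\|^2+\big(\|\hat y_i-x\|^2-\|\hat y_k-x\|^2\big),$$
$$2\varepsilon_{ij}z_{ij}=2\varepsilon_{ij}^2+2\varepsilon_{ij}w_{ij}\ge\tfrac14\varepsilon_{ij}^2-\tfrac47w_{ij}^2.$$
Sum these with weights $m_{ik}$ and $m_{ij}$, respectively. The terms in parentheses cancel by (2), so
$$2\varepsilon^TPMz\ge U-\tfrac{15}7E+\tfrac14T(\varepsilon).$$
By (3) and the bounds on $S(\varepsilon)$ and $E$,
$$2\varepsilon^TPMz-\tfrac18\varepsilon^TQ\varepsilon\ge\tfrac{13}{16}U-\tfrac{141}{56}E\ge\big(\tfrac{13}{16}-\tfrac{423}{560}\big)U-R\ge-R.\qquad\blacksquare$$

**Remark 1 (scope).** Case (i) contains the whole theorem of [1] for undirected graphs. For directed graphs with $P=P_\pi$, case (iii) covers $\sigma\le1/(8\|L\|^2)$, because $d_i\le\|L\|$. This exceeds a quarter of the bound (7). Case (iii) covers all of (7) whenever $\|L\|^2\ge4(1-1/N)\max_id_i^2$. Directed cycles with a common weight $d$ are an example, since they have $\|L\|\ge2d\cos(\pi/(2N))$.

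**Remark 2 (the omitted gain).** The event-error term in [1, Eq. (26)] carries a factor $\beta$ that is missing from [1, Eq. (31)]. With this factor kept, the damping coefficient there becomes
$$\omega_2=\beta\Big(\lambda-\frac2\nu-2\nu N\sigma\|L\|^2\|PM\|^2\Big)-2\alpha C_2C_3,$$
where $\nu>0$ is the parameter in Young's inequality. At the endpoint of (7), with the $\nu$ chosen in [1], the expression in parentheses equals $\lambda-C_4$. This is always negative, since $\lambda\le2\|PM\|<C_4$.

For any $\nu$, the expression can be positive only if $\sigma$ satisfies (ii). Step 2 uses only $C_4\ge0$, so it also applies to the correspondingly corrected step sizes. Thus Steps 1 and 2 with case (ii) already cover every parameter choice that the corrected original estimate supports.

**Remark 3.** The text of [1] also mentions the convention $y_{ii}=x_i$. Cases (i) and (iii) remain valid if it replaces the equations for $y_{ii}$ in (5). Indeed, $P$ is diagonal and $\varepsilon_{ii}=0$, so the formula for $\dot W$ is unchanged.

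### 4.3 Analysis on Zeno Behavior

**Theorem 2.** *Under the hypotheses of Theorem 1, every bounded time interval contains finitely many broadcasts, and the solution exists for all $t\ge0$.*

**Proof.** Suppose the solution exists on $[0,t_0)$ with $t_0<\infty$. By (11), $x$ and $y$ are bounded there. So are their past values $\hat x,\hat y$, and hence so are $\dot x,\dot y$.

Between two broadcasts of player $i$, the quantity $e_{x_i}^2+\|e_{y_i}\|^2$ must grow from zero to at least $\delta_i(t_0)\ln\kappa/c_i>0$. The inter-event times on $[0,t_0)$ are therefore bounded away from zero. Between events, (5) is a globally Lipschitz differential equation, so the solution extends beyond $t_0$. $\blacksquare$

## 5 An Example on a Directed Graph

Both Theorem 1 and the convergence argument of [1] use the trigger only through (8). No such argument can reach the whole range (7) on all directed graphs.

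**Proposition 3.** *There exist a strongly connected directed graph, a game satisfying Assumptions 1 and 2, and thresholds satisfying (7) with the following property. For all $\alpha,\beta>0$, some smooth signals $x,y,\hat x,\hat y$ satisfy (5) and (8), while $y$ is unbounded and $x$ does not converge to $x^*$.*

**Proof.** *The graph.* Let $K=50$ and $r=10^4$. Arrange layers $1,\dots,2K$ in a ring, with $n_k=3r^{|K-k|}$ nodes in layer $k$. Put $D_k=1$ for $k\le K$ and $D_k=1/r$ for $k>K$. Each node of layer $k$ receives from each node of layer $k-1$ with weight $D_k/n_{k-1}$, where layer $0$ means layer $2K$.

The adjacency matrix has one nonzero block in each block row and each block column. Every such block has norm $D_k\sqrt{n_k/n_{k-1}}=0.01$, so $\|L\|\le1.01$. As $N>10^4$, the choice $\sigma_i=0.49$ satisfies (7).

*The game.* Pick a node $p$ in layer $1$ and a node $j$ in layer $K$. Let $f_p=\frac12(x_p-x_j)^2$ and $\mathcal X_p=[0,1]$. For $i\ne p$, let $f_i=\frac12x_i^2$ and $\mathcal X_i=\{0\}$. The assumptions hold with $\mu=1/2$, and $x^*=0$.

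*The signals.* Let $x=\hat x$ be constantly equal to the $p$th coordinate vector. For $l$ outside layer $K$, set $y_{il}=\hat y_{il}=x_l$. The three remaining entries of each estimate will depend only on the layer of the player who holds it. We regard them as a point of $\mathbb R\times\mathbb C$, whose real factor is the estimate of $x_j$. On each of these entries, $L$ and $M$ act by
$$(Lg)_k=D_k(g_k-g_{k-1}),\qquad(Mg)_k=(Lg)_k+\begin{cases}g_k/(3r),&k=K+1,\\0,&\text{otherwise.}\end{cases}$$

Let $s=1/(2Kr)$. Start from $g_{K+1}=3$ and go around the ring with $g_k=g_{k-1}/(1+s/D_k)$ for $k\ne K+1$. Then
$$1<3/e\le g_k\le3\ \text{ for all }k,\qquad(Lg)_k=-sg_k\ \text{ for }k\ne K+1.$$
Let $h_k=(-2)^{k-1}s/2$ for $1\le k\le K$, and $h_k=0$ otherwise. With $\tau=\beta t$ and a frequency $\Omega>0$, assign to layer $k$ the values
$$\hat y=e^{s\tau}\big(g_k,\ h_ke^{\mathrm i\Omega\tau}\big),\qquad y=-e^{s\tau}\Big(\frac{(Mg)_k}s,\ \frac{(Mh)_k}{s+\mathrm i\Omega}e^{\mathrm i\Omega\tau}\Big).$$
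Differentiation gives the second equation of (5). The first also holds, because $\partial_pf_p(y_p)=1-g_1e^{s\tau}<0$ keeps $x_p$ at $1$. Thus $y$ is unbounded and $x\not\to x^*$.

*The triggering inequality.* After division by $e^{2s\tau}$, it suffices to have, for every $k$,
$$\Big|g_k+\frac{(Mg)_k}s\Big|^2+\Big|h_k+\frac{(Mh)_k}{s+\mathrm i\Omega}\Big|^2\le0.49\big((Lg)_k^2+(Lh)_k^2\big).$$
The first term vanishes unless $k=K+1$, and the second tends to $h_k^2$ as $\Omega\to\infty$. In that limit the inequality is strict in every layer:

- For $k=1$, we have $s^2/4<0.49s^2g_1^2$.
- For $2\le k\le K$, we have $(Lh)_k=\frac32h_k$ and $1<0.49\cdot\frac94$.
- For $k=K+1$, we have $0<(Mg)_k\le3/r$, so the left side is at most $303^2$. On the right, $|(Lh)_k|=2^{48}\cdot10^{-10}>10^4$.
- For $k>K+1$, the left side is zero and the right side is positive.

Hence (8) holds for all sufficiently large $\Omega$. $\blacksquare$

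**Remark 4.** Here $\hat y$ is not obtained by sampling and holding $y$. Proposition 3 therefore limits a method of proof. It is not a counterexample to convergence of the algorithm itself.

## 6 Conclusion and Future Work

Retaining the squared action velocity reduces the convergence analysis to one short Lyapunov computation and inequality (10). This proves the theorem of [1] in full on connected undirected graphs. On strongly connected directed graphs, it proves the theorem with threshold condition (ii) or (iii) in place of (7).

We have neither proved nor refuted the original statement for the remaining directed cases. By Proposition 3, a proof of the whole statement would have to use more about the broadcasts than inequality (8).
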